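# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE CONDITIONAL DISTANCE INDEPENDENCE TEST, WITH CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional distance independence test of Wang et al. (2015) uses a kernel-weighted U-statistic of degree five. Their main limit theorem states that this statistic is asymptotically normal under conditional independence. We give a short proof based on an inner product identity, the Cauchy–Schwarz inequality and a moment count. No limit theorem for U-statistics or martingales is used.

We assume finite second moments, a kernel $K$ with $(1+|t|^2)(|K|+K^2)$ integrable, and the original smoothness condition in an integrated form. An example shows that its pointwise form is insufficient. Under these assumptions the published bandwidth condition suffices when the conditioning variable has dimension $r\le2$. For every $r\ge3$ the published statement is false, even for normal data. There we prove it under the bandwidth condition $n^2h^{r+8}\to0$, adding a growth condition when $r\ge5$.

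**Keywords:** Conditional distance covariance; Conditional independence test; Hilbert space embedding; Method of moments

## 1. INTRODUCTION

Whether two random vectors $X$ and $Y$ are independent given a third vector $Z\in\mathbb R^r$ is a basic question in graphical modelling and causal inference. Wang et al. (2015) approached it through conditional distance covariance, which they estimated by a statistic $\mathscr S_n$ with bandwidth $h$. Their Theorem 7 asserts that $nh^{r/2}\mathscr S_n$ has a centred normal limit under the null hypothesis, given second moments, regularity conditions and

$$n^2h^{(r+4)^2/4}\to0. \tag{1}$$

Their argument is the only one we know for this theorem. It uses the H-decomposition of a kernel of degree five and Taylor expansions of several multiple integrals. It then estimates a fourth moment and a contraction of the second projection, in order to apply Fan and Li's (1996) extension of a theorem of Hall (1984). That theorem in turn rests on the martingale central limit theorem.

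Several related methods are available. Lyons (2013) and Sejdinovic et al. (2013) expressed distance covariance through Hilbert space embeddings, and Sheng and Sriperumbudur (2023) did so for its conditional version. Jammalamadaka and Janson (1986) used moments and multigraphs to study U-statistics of small interpoint distances. Robins et al. (2016) treated quadratic statistics concentrated near the diagonal by binning the observations. Yan and Zhang (2022) observed, for a related two-sample statistic, that smoothing can destroy degeneracy under the null hypothesis. We take the embedding from Lyons, the multigraph method from Jammalamadaka and Janson, and a variance count from Hoeffding (1948).

Our simplification is to embed the statistic itself before expanding anything. Its kernel becomes a single inner product and its mean becomes a mean squared norm. One inequality then bounds all of its projections. What remains is a quadratic form whose limiting moments can be read off directly. The argument also shows that the bias is $O(h^4)$. This order is attained, which is why (1) must be changed for $r\ge3$.

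Section 2 gives the statistic, the conditions and the theorem. Section 3 presents two counterexamples to the published statement, and Section 4 concludes. All proofs are in the Appendix, and none uses a result of Wang et al. (2015).

## 2. CONDITIONAL DISTANCE INDEPENDENCE TEST

### 2.1 Definition

Let $W_i=(X_i,Y_i,Z_i)$ be independent copies of $(X,Y,Z)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^r$, and let $f$ be the density of $Z$. Write $d^X_{ij}=|X_i-X_j|$, $d^Y_{ij}=|Y_i-Y_j|$ and

$$d_{ijkl}=(d^X_{ij}+d^X_{kl}-d^X_{ik}-d^X_{jl})(d^Y_{ij}+d^Y_{kl}-d^Y_{ik}-d^Y_{jl}),\qquad d^s_{ijkl}=d_{ijkl}+d_{ijlk}+d_{ilkj}.$$

With $K_h(t)=h^{-r}K(t/h)$, the statistic is

$$\mathscr S_n=\binom n5^{-1}\sum_{i<j<k<l<m}d^s_{ijkl}\prod_{\alpha\in\{i,j,k,l\}}K_h(Z_\alpha-Z_m).$$

We call this the *ordered* version; it is equation (10) of Wang et al. (2015). Their appendix uses the *symmetrized* version, in which each summand is averaged over the five choices of the central index. We treat both at once and put $T_n=nh^{r/2}\mathscr S_n$.

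Let $\mathcal T$ be the set of 5-tuples of distinct indices in $\{1,\dots,n\}$. For the ordered version, keep only the tuples whose last entry is the largest. Write $k_i=K_h(Z_i-Z_5)$.

**Lemma 1 (Inner product form).** There are maps $\phi,\psi$ from $\mathbb R^p,\mathbb R^q$ into separable Hilbert spaces, vanishing at $0$, such that $\|\phi(x)-\phi(x')\|^2=|x-x'|$ and $\|\psi(y)-\psi(y')\|^2=|y-y'|$. Put

$$G_{ij}=\{\phi(X_i)-\phi(X_j)\}\otimes\{\psi(Y_i)-\psi(Y_j)\}.$$

Then $\mathscr S_n$ is 12 times the average over $\mathcal T$ of the kernel

$$P(W_1,\dots,W_5)=\langle G_{12},G_{34}\rangle\,k_1k_2k_3k_4 .$$

### 2.2 The regularity conditions

Fix versions of the conditional laws of $X$ and $Y$ given $Z$. Define the mean distance $g_X(z,z')=E(d^X_{12}\mid Z_1=z,Z_2=z')$, and likewise $g_Y$. We use the following conditions.

**(C1)** $\int K=1$ and $\int(1+|t|^2)\{|K(t)|+K^2(t)\}\,dt<\infty$.

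**(C2)** $h\to0$ and $nh^r\to\infty$.

**(C3)** The functions $f$, $g_X$ and $g_Y$ are finite and twice differentiable, with bounded first and second derivatives.

Condition (C1) holds for the Gaussian kernel, with which the test was defined. It also holds for every bounded kernel satisfying the original (C1) with absolutely convergent integrals. For unbounded kernels, it adds the requirement $\int(1+|t|^2)K^2<\infty$. We do not need $\int tK=0$. Condition (C2) is unchanged.

The original (C3) bounds the derivatives of the conditional densities, and the original proof integrates these bounds against distances. Our (C3) states the bounds after that integration. It follows from the original condition when $X$ and $Y$ take values in bounded sets. More generally, the condition on $g_X$ holds if the first two $z$-derivatives of $f(x|z)$ are bounded by some $B(x)$ with $\int(1+|x|)B(x)\,dx<\infty$. Every nonsingular normal vector $(X,Y,Z)$ also satisfies (C3). Example 2 shows that pointwise bounds alone are not enough.

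### 2.3 Weak convergence

Let $M(z)=1+g_X(z,0)+g_Y(z,0)$ and $J(t)=\int K(s)K(s+t)\,ds$. We take the squared conditional distance variance in its moment form,

$$\mathscr D^2(X|z)=\tfrac14E\{(d^X_{12}+d^X_{34}-d^X_{13}-d^X_{24})^2\mid Z_1=\dots=Z_4=z\}.$$

**Theorem 1 (Weak convergence).** Suppose that (C1)–(C3) hold, $E|X|^2+E|Y|^2<\infty$, and $X\perp Y\mid Z$. If $r\ge5$, suppose also that $f^3M^2$ is bounded. Then $0\le ET_n=O(nh^{r/2+4})$. If $nh^{r+4}\to0$, then $T_n-ET_n\xrightarrow{d}N(0,\sigma^2)$, where

$$\sigma^2=144\,\tau\int J^2(t)\,dt\int f^8(z)\,\mathscr D^2(X|z)\,\mathscr D^2(Y|z)\,dz<\infty. \tag{2}$$

Here $\tau=2$ for the symmetrized version and $\tau=5/2$ for the ordered version. In particular,

$$nh^{r/2}\mathscr S_n\xrightarrow{d}N(0,\sigma^2)\qquad\text{if } n^2h^{r+8}\to0 .$$

The next statement concerns the published bandwidth condition.

**Corollary 1.** Suppose that (C1)–(C3) and (1) hold, $E|X|^2+E|Y|^2<\infty$, and $X\perp Y\mid Z$.

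- **i.** If $r\le2$, then $T_n\xrightarrow{d}N(0,\sigma^2)$.
- **ii.** If $r=3$ or $4$, then $T_n-ET_n\xrightarrow{d}N(0,\sigma^2)$. Hence the conclusion of (i) holds if and only if $ET_n\to0$.

The last display of the original proof discards a term of order $nh^{r/2+2}$. That step requires $n^2h^{r+4}\to0$, which together with (C2) forces $r\le3$. Theorem 1 covers all such bandwidths without the growth condition.

Formula (2) replaces the original variance formula (A.9), which contains misprints. The first term there equals (2) with $\tau=2$ once $K(z_2)$ in its $\sigma_1$ is changed to $K(z_2+z_5)$. The other two terms come from pairs containing the central index, which are negligible under the null hypothesis.

## 3. COUNTEREXAMPLES

In both examples $K$ is the Gaussian kernel and $Z\sim N(0,I_r)$.

**Example 1 (Bandwidth).** Let $r\ge3$, $X=Z^{(1)}+\varepsilon$ and $Y=Z^{(1)}+\varepsilon'$. Here $Z^{(1)}$ is the first coordinate of $Z$, and $\varepsilon,\varepsilon'$ are standard normal and independent of each other and of $Z$. Take $h=n^{-\beta}$ with

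$$\frac8{(r+4)^2}<\beta<\min\Big\{\frac1r,\frac2{r+8}\Big\}.$$

This interval is nonempty for every $r\ge3$.

**Example 2 (Smoothness).** Let $r=1$, $p=q=10$ and $h=n^{-3/7}$. Let $\gamma_j^\pm$ be the density of $N(\pm2^j\mathbf b,4^jI_{10})$, where $\mathbf b$ is a unit vector. Given $Z=z$, let $X$ and $Y$ be independent with common density

$$\frac72\sum_{j\ge1}8^{-j}\Big[\{1+\sin(64^jz)\}\gamma_j^++\{1-\sin(64^jz)\}\gamma_j^-\Big].$$

**Theorem 2.** Both examples satisfy the hypotheses of Theorem 7 of Wang et al. (2015), with its smoothness condition taken as pointwise bounds on derivatives up to order two. Example 1 also satisfies our (C3). In both examples $T_n\to\infty$ in probability.

## 4. DISCUSSION

The inner product form explains why second moments suffice. Since $\|G_{12}\|^2=d^X_{12}d^Y_{12}$, the bound for the squared kernel involves each distance only to the first power. It also explains the bias. Under the null hypothesis, $E(G_{12}\mid Z_1,Z_2)$ is a product of two increments of order $h$, and $E\mathscr S_n$ is quadratic in this product.

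Example 1 shows that the exponent $r+8$ in Theorem 1 cannot be increased for $3\le r\le7$. For $r\ge8$, the condition $n^2h^{r+8}\to0$ is incompatible with (C2), so only the centred statement applies. We do not claim that the growth condition for $r\ge5$, or the condition on $K^2$, is the weakest possible.

## APPENDIX A. TECHNICAL DETAILS

Throughout, $h\le1\le nh^r$. The symbol $\lesssim$ hides a constant that depends neither on $n$ nor on the truncation level $a$ introduced below. Put $L=|K|+K^2$, $\ell_i(u)=h^{-r}L\{(Z_i-u)/h\}$ and $W_I=(W_i)_{i\in I}$. The following two lemmas need only (C1), (C2) and the boundedness of $f$.

**Lemma 2.** Let $A\subset\{1,2,3,4\}$ and $\emptyset\ne I\subset A\cup\{5\}$. For any real function $F$ of $W_1,\dots,W_5$,

$$E\Big[\Big\{E\Big(F\prod_{i\in A}k_i\Bigm|W_I\Big)\Big\}^2\Big]\lesssim h^{-r(|I|-1)}\,E\Big\{F^2\prod_{i\in A}\ell_i(Z_5)\Big\}.$$

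*Proof.* Obtain $I'$ by removing one element from $I$, choosing $5$ if $5\in I$. Let $\omega=\prod_{i\in A\setminus I'}|k_i|$. Then $E(\omega\mid W_I)\lesssim1$. Indeed, each factor with $i\notin I$ can be integrated in $Z_i$, and if $5\notin I$ the one remaining factor can then be integrated in $Z_5$. By the Cauchy–Schwarz inequality, the left side is therefore $\lesssim E(F^2\omega\prod_{i\in I'}k_i^2)$. Now use $|k_i|\le\ell_i(Z_5)$ and $k_i^2\le h^{-r}\ell_i(Z_5)$. ∎

**Lemma 3.** For $i<j\le n$, let $t_{ij}$ be a function of $(W_i,W_j)$, possibly depending on $n$, such that

$$E(t_{ij}\mid W_i)=E(t_{ij}\mid W_j)=0,\qquad |t_{ij}|\le(nh^{r/2})^{-1}\bar J\{(Z_j-Z_i)/h\},$$

where $\bar J$ is a fixed bounded integrable function. If $\sum Et_{ij}^2\to s^2$, then $\sum t_{ij}\xrightarrow{d}N(0,s^2)$.

*Proof.* Expand $E(\sum t_{ij})^m$ and view each term as a multigraph with $m$ edges. There are finitely many isomorphism types. A term with a vertex of degree one vanishes. In any other type, a connected component with $v$ vertices and $k$ edges has $2\le v\le k$.

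Choose a spanning tree of the component, bound $\bar J$ by a constant on the other edges, and integrate out the leaves one at a time. After summing over the vertex labels, the component contributes a factor of order at most

$$n^v\,h^{r(v-1)}\,(nh^{r/2})^{-k}=(nh^r)^{v-k}\,h^{r(k/2-1)} .$$

This equals $1$ when $k=2$ and tends to zero when $k\ge3$. So only unions of disjoint double edges survive, and the odd moments tend to zero.

For even $m$, the surviving terms sum to $(m-1)!!\,(\sum Et_{ij}^2)^{m/2}+O(n^{-1})$. This is because $Et_{ij}^2=O(n^{-2})$ and only $O(n^{m-1})$ choices of $m/2$ edges fail to be disjoint. All moments thus converge to those of $N(0,s^2)$, which is determined by its moments. ∎

### A.1 Proof of Lemma 1

Let $\phi(x)$ be the function $(\theta,t)\mapsto1(t<\langle\theta,x\rangle)-1(t<0)$ in $L^2(S^{p-1}\times\mathbb R)$. Then $\|\phi(x)-\phi(x')\|^2=\int|\langle\theta,x-x'\rangle|\,d\theta$. This equals $|x-x'|$ when the uniform measure $d\theta$ is suitably scaled. Define $\psi$ in the same way.

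Expanding the squared norms gives

$$d^X_{ij}+d^X_{kl}-d^X_{ik}-d^X_{jl}=-2\langle\phi(X_i)-\phi(X_l),\,\phi(X_j)-\phi(X_k)\rangle,$$

so $d_{ijkl}=4\langle G_{il},G_{jk}\rangle$. Since $G_{ij}=G_{ji}$, the three terms of $d^s_{1234}$ correspond to the three pairings of $\{1,2,3,4\}$. Hence $d^s_{1234}$ is 12 times the average of $\langle G_{12},G_{34}\rangle$ over permutations of the indices. ∎

### A.2 Proof of Theorem 1

**Step 1. Basic bounds and the mean.**

Write $M_i=M(Z_i)$. The function $M$ is Lipschitz by (C3), and $EM_1^2<\infty$ by the moment assumption. By the triangle inequality, $g_X(z,z')$ and $g_Y(z,z')$ are at most $M(z)+M(z')$. Conditional independence then gives

$$E(\|G_{12}\|^2\mid Z_1,Z_2)=g_X(Z_1,Z_2)\,g_Y(Z_1,Z_2)\le(M_1+M_2)^2 .$$

We first show that $f$ and $f^3M^2$ are bounded. For some $C>0$ we have $f(z+t)+f(z-t)\ge2f(z)-C|t|^2$. So the ball about $z$ of radius $\{f(z)/C\}^{1/2}$ has probability $\gtrsim f(z)^{1+r/2}$. It follows that $f$ is bounded. The radius is then bounded too, so $M\gtrsim M(z)$ on the ball, and $f(z)^{1+r/2}M(z)^2\lesssim EM_1^2$. This bounds $f^3M^2$ when $r\le4$. For $r\ge5$ the bound is assumed.

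Define

$$\begin{aligned}e(u)&=E\{(M_1+M_2)^2\ell_1(u)\ell_2(u)\}\\&=\iint\{M(u+hs)+M(u+ht)\}^2f(u+hs)f(u+ht)L(s)L(t)\,ds\,dt .\end{aligned}$$

Then

$$\int e(u)\,du\lesssim1,\qquad \sup_u f(u)e(u)\lesssim1. \tag{A.1}$$

The first bound holds because $f$ is bounded and $\int fM^2<\infty$. For the second, let $z$ be whichever of $u$, $u+hs$, $u+ht$ has the largest density. The integrand of $f(u)e(u)$ is then $\lesssim f^3(z)\{M^2(z)+|s|^2+|t|^2\}L(s)L(t)$, and (C1) applies.

Let $\mu(z)=E\{\phi(X)\mid Z=z\}$ and $\nu(z)=E\{\psi(Y)\mid Z=z\}$. We have

$$2\|\mu(z)-\mu(z')\|^2=2g_X(z,z')-g_X(z,z)-g_X(z',z')\lesssim|z-z'|^2,$$

since the middle expression is a mixed second difference of $g_X$. Thus $\mu$ is Lipschitz, and so is $\nu$. By conditional independence,

$$\begin{aligned}c(u)&:=E\{G_{12}K_h(Z_1-u)K_h(Z_2-u)\}\\&=E\big[\{\mu(Z_1)-\mu(Z_2)\}\otimes\{\nu(Z_1)-\nu(Z_2)\}\,K_h(Z_1-u)K_h(Z_2-u)\big],\end{aligned} \tag{A.2}$$

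so $\sup_u\|c(u)\|\lesssim h^2$. Finally,

$$E(P\mid W_1,W_2,W_5)=\langle G_{12},c(Z_5)\rangle k_1k_2,\qquad E\mathscr S_n=12E\|c(Z)\|^2. \tag{A.3}$$

This proves the assertion about $ET_n$.

**Step 2. Reduction to a quadratic form.**

Put $\xi_i=\phi(X_i)-\mu(Z_i)$, $\eta_i=\psi(Y_i)-\nu(Z_i)$ and $\zeta_i=\xi_i\otimes\eta_i$. For $a>0$, let

$$\zeta_i^a=\zeta_i1(\|\zeta_i\|\le a)-E\{\zeta_i1(\|\zeta_i\|\le a)\mid Z_i\}.$$

Given $Z_i$, both $\zeta_i$ and $\zeta^a_i$ have mean zero and mean squared norm at most $M_i^2$. Also $\|\zeta_i^a\|\le2a$, and $\epsilon_a:=E\|\zeta_1-\zeta_1^a\|^2\to0$ as $a\to\infty$.

Define a symmetric kernel $H_{ij}=H(W_i,W_j)$ by

$$H_{13}=E(\langle\zeta^a_1,\zeta^a_3\rangle k_1k_2k_3k_4\mid W_1,W_3).$$

It satisfies $E(H_{13}\mid W_1)=0$. Let $Q_n$ be $12nh^{r/2}$ times the average over $\mathcal T$ of $H_{13}+H_{14}+H_{23}+H_{24}$. We claim that

$$\operatorname{Var}(T_n-Q_n)\lesssim(nh^r)^{-1}+nh^{r+4}+h^2+\epsilon_a. \tag{A.4}$$

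For any square integrable kernel $R(W_1,\dots,W_5)$, put $V_I=h^{r(|I|-1)}E[\{E(R\mid W_I)\}^2]$. Its average $\bar R$ over $\mathcal T$ satisfies

$$\operatorname{Var}(nh^{r/2}\bar R)\lesssim\sum_{I\ne\emptyset}(nh^r)^{2-|I|}V_I. \tag{A.5}$$

To see this, note that $|\mathcal T|\gtrsim n^5$ and that disjoint tuples are independent. There are $O(n^{10-j})$ pairs of tuples sharing exactly $j\ge1$ indices. Conditioning on the shared observations bounds each such covariance by $h^{-r(j-1)}\max_{|I|=j}V_I$.

Apply (A.5) to $R=P-H_{13}-H_{14}-H_{23}-H_{24}$. By symmetry there are three cases, and Lemma 2 handles each.

*Case $|I|\ge3$.* Apply the lemma to $P$ with the set $I$, and to $H_{13}$ with the set $\{1,3\}$. By (A.1), $V_I\lesssim\int fe^2\lesssim1$.

*Case $I\subset\{1,2,5\}$, $|I|\le2$.* The $H$ terms have conditional mean zero. By (A.3) and the lemma with $A=\{1,2\}$, we get $V_I\lesssim\int fe\|c\|^2\lesssim h^4$.

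*Case $I=\{1,3\}$.* Conditional independence gives

$$\bar G_{12}:=E(G_{12}\mid W_1,Z_2)=\{\xi_1+\mu(Z_1)-\mu(Z_2)\}\otimes\{\eta_1+\nu(Z_1)-\nu(Z_2)\}.$$

Since $\mu$ and $\nu$ are Lipschitz,

$$E(\|\bar G_{12}-\zeta_1\|^2\mid Z_1,Z_2)\lesssim|Z_1-Z_2|^2(M_1+M_2).$$

Hence $\delta(u)=E\{\|\bar G_{12}-\zeta_1^a\|^2\ell_1(u)\ell_2(u)\}$ satisfies $\int\delta\lesssim h^2+\epsilon_a$. Now $E(R\mid W_I)=E(Fk_1k_2k_3k_4\mid W_I)$ with

$$F=\langle\bar G_{12}-\zeta_1^a,\bar G_{34}\rangle+\langle\zeta_1^a,\bar G_{34}-\zeta_3^a\rangle .$$

The lemma and (A.1) give $V_I\lesssim\int fe\delta\lesssim h^2+\epsilon_a$. The three cases together prove (A.4).

**Step 3. The limit.**

We have $Q_n=48nh^{r/2}\sum_{i<j}\pi_{ij}H_{ij}$, where $\pi_{ij}$ is the proportion of tuples in $\mathcal T$ whose first and third entries form the set $\{i,j\}$. For the symmetrized version, $\pi_{ij}=\binom n2^{-1}$. For the ordered version,

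$$\pi_{ij}=\frac16\binom n5^{-1}\sum_{m=j+1}^n\binom{m-3}2=\frac{10}{3n^2}\Big(1-\frac{j^3}{n^3}\Big)+O(n^{-3}).$$

Since $\frac{100}9\int_0^1t(1-t^3)^2dt=\frac52$, in both cases $\pi_{ij}\lesssim n^{-2}$ and $n^2\sum_{i<j}\pi_{ij}^2\to\tau$.

Let $f_h(u)=EK_h(Z-u)$, which converges uniformly to $f$. Integrating out $Z_2$, $Z_4$ and $Z_5$ gives

$$H_{13}=\langle\zeta_1^a,\zeta_3^a\rangle\,h^{-r}w_h\Big(Z_1,\frac{Z_3-Z_1}h\Big),\qquad w_h(z,t)=\int K(s)K(s+t)\,(f_h^2f)(z-hs)\,ds .$$

Here $w_h(z,t)\to J(t)f^3(z)$. Moreover $|w_h(z,t)|\lesssim\int|K(s)K(s+t)|\,ds$, which is a bounded integrable function of $t$.

Put $\Lambda_a(z)=f(z)E(\zeta_1^a\otimes\zeta_1^a\mid Z_1=z)$. It is square integrable because $\|\Lambda_a\|\le4a^2f$. Continuity of translation in $L^2$ and dominated convergence yield

$$h^rEH_{13}^2=\iint\langle\Lambda_a(z),\Lambda_a(z+ht)\rangle\,w_h^2(z,t)\,dz\,dt\to\int J^2\int f^6\|\Lambda_a\|^2 .$$

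For fixed $a$, Lemma 3 now shows that $Q_n\xrightarrow{d}N(0,\sigma_a^2)$, where $\sigma_a^2=48^2\tau\int J^2\int f^6\|\Lambda_a\|^2$.

As $a\to\infty$, conditional independence gives, for almost every $z$,

$$\begin{aligned}\|\Lambda_a(z)\|^2&\to f^2(z)\,E(\langle\xi_1,\xi_2\rangle^2\mid Z_1=Z_2=z)\,E(\langle\eta_1,\eta_2\rangle^2\mid Z_1=Z_2=z)\\&=\tfrac1{16}f^2(z)\,\mathscr D^2(X|z)\,\mathscr D^2(Y|z).\end{aligned}$$

The last equality follows by squaring the identity in Section A.1. Also $f^6\|\Lambda_a\|^2\le f^8M^4\lesssim fM^2$, which is integrable. Therefore $\sigma_a^2\to\sigma^2<\infty$.

If $nh^{r+4}\to0$, then (A.4) and $EQ_n=0$ give, for every real $\lambda$,

$$\limsup_{n\to\infty}\big|E\exp\{i\lambda(T_n-ET_n)\}-\exp(-\lambda^2\sigma_a^2/2)\big|\lesssim|\lambda|\,\epsilon_a^{1/2}.$$

Letting $a\to\infty$ proves the centred limit. If $n^2h^{r+8}\to0$, then both $nh^{r+4}$ and $ET_n$ tend to zero, which proves the last assertion. ∎

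### A.3 Proof of Corollary 1

For $r\le2$ we have $(r+4)^2/4\le r+8$, so (1) implies $n^2h^{r+8}\to0$. For $r\le4$ we have $(r+4)^2/8\le r+4$, so (1) implies $nh^{r+4}\to0$. Apply Theorem 1. ∎

### A.4 Proof of Theorem 2

Both bandwidths satisfy (C2) and (1). Example 1 is a nonsingular normal model, so it satisfies the moment condition and both forms of the smoothness condition, and $f^3M^2$ is bounded.

In Example 2, the derivatives of the conditional density up to order two are bounded by a multiple of $\sum_j8^{-j}64^{2j}2^{-10j}<\infty$. The conditional second moments are bounded by a multiple of $\sum_j8^{-j}4^j<\infty$. In particular, $M$ and $e$ are bounded.

We next bound the mean from below. In both examples $\mu=\nu$. For a unit vector $\mathbf v$, put $\theta(z)=\langle\mu(z),\mathbf v\rangle$. Pairing (A.2) with $\mathbf v\otimes\mathbf v$ gives

$$\|c(u)\|\ge\iint\{\theta(u+hs)-\theta(u+ht)\}^2f(u+hs)f(u+ht)K(s)K(t)\,ds\,dt. \tag{A.6}$$

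In Example 1, take $\mathbf v=\phi(1)$. Then $\langle\phi(x),\mathbf v\rangle=\min\{\max(x,0),1\}$, so $\theta$ is smooth with nonvanishing gradient. Fatou's lemma in (A.6) gives $\liminf h^{-2}\|c(u)\|>0$ for every $u$. A second application, in (A.3), gives $E\mathscr S_n\gtrsim h^4$. Thus $ET_n\gtrsim nh^{r/2+4}\to\infty$.

In Example 2, we have

$$\mu(z)=m_0+\sum_{j\ge1}m_j\sin(64^jz),\qquad m_j=\tfrac72\,8^{-j}\int\phi\,(\gamma_j^+-\gamma_j^-)\quad(j\ge1).$$

By scaling, with $N\sim N(0,2I_{10})$,

$$\|m_j\|^2=\tfrac{49}4\,2^{-5j}\,(E|2\mathbf b+N|-E|N|).$$

The last factor is positive by symmetry and the triangle inequality. Choose $j$ with $1\le64^jh<64$, and take $\mathbf v=m_j/\|m_j\|$. Bessel's inequality gives

$$\int_0^{2\pi}\{\theta(u+hs)-\theta(u+ht)\}^2du\ge4\pi\|m_j\|^2\sin^2\{64^jh(s-t)/2\}.$$

Restricting (A.6) to $|s|,|t|\le1$, we obtain $\int_0^{2\pi}\|c(u)\|\,du\gtrsim2^{-5j}\gtrsim h^{5/6}$. By (A.3) and the Cauchy–Schwarz inequality, $E\mathscr S_n\gtrsim h^{5/3}$. Thus $ET_n\gtrsim nh^{13/6}=n^{1/14}\to\infty$.

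It remains to bound the variance. Apply (A.5) with $R=P$. In both examples Lemma 2 gives $V_I\lesssim\int fe^2\lesssim1$ for $|I|\ge2$, and $V_I\lesssim\int fe\|c\|^2$ for $|I|=1$. The latter integral is $\lesssim E\mathscr S_n$: in Example 1 because it is $O(h^4)$, and in Example 2 because $e$ is bounded. Hence $\operatorname{Var}T_n\lesssim1+ET_n$, and Chebyshev's inequality shows that $T_n/ET_n\to1$ in probability. ∎
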